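\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short derivation of the entropy variance and mean capacity of fermionic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the formulas of Huang and Wei for the variance of von Neumann entropy and the mean entanglement capacity of random pure fermionic Gaussian states without a particle number constraint. The variance is obtained in closed form for arbitrary subsystem dimensions. The mean capacity is obtained in terms of single sums for arbitrary dimensions, and in closed form when the dimensions differ by at most three. Both statistics are alternating sums of their counterparts over the standard Jacobi unitary ensemble, where they follow from an integration by parts and the Christoffel--Darboux formula. No nested sum has to be evaluated.
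\end{abstract}

\section{Introduction}\label{sec:1}

Random pure states are the usual benchmark for the amount of entanglement in a quantum bipartite system. For free fermions, the relevant states are the fermionic Gaussian states. Bianchi, Hackl, and Kieburg~\cite{BHK21} found their average von Neumann entropy and the limiting value of its variance. Bhattacharjee, Nandy, and Pathak~\cite{BNP21} studied their entanglement capacity. In this work, we are concerned with the exact variance of the entropy and the exact mean of the capacity, which Huang and Wei~\cite{HW21} call the second-order statistics of these states.

The setting is as follows. A system of $m+n$ fermionic modes in a uniformly distributed pure Gaussian state is divided into subsystems of $m$ and $n$ modes, where $1\le m\le n$. We write $a=n-m$. The covariance matrix of the smaller subsystem has eigenvalues $\pm\mathrm{i}x_1,\dots,\pm\mathrm{i}x_m$, and the joint density of the $x_i$ is proportional to~\cite{BHK21}
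\begin{equation}\label{eq:FG}
\prod_{1\le i<j\le m}\left(x_i^2-x_j^2\right)^2\prod_{i=1}^m\left(1-x_i^2\right)^a,\qquad x_i\in[0,1].
\end{equation}
The von Neumann entropy is
\begin{equation}\label{eq:S}
S=-\sum_{i=1}^m v(x_i),\qquad v(x)=\frac{1-x}{2}\ln\frac{1-x}{2}+\frac{1+x}{2}\ln\frac{1+x}{2},
\end{equation}
and the entanglement capacity is
\begin{equation}\label{eq:C}
C=\sum_{i=1}^m\frac{1-x_i^2}{4}\ln^2\frac{1+x_i}{1-x_i}.
\end{equation}

Huang and Wei~\cite{HW21} computed $\V[S]$ for $a=0$ and $\E[C]$ for $a=0,1,2,3$, and conjectured $\V[S]$ for every $a$. They later proved the conjecture~\cite{HW22} and expressed $\E[C]$ for every $a$ through single sums~\cite{HW23}. All three works expand Jacobi polynomials in powers and then simplify nested sums of gamma and polygamma functions. We prove the following two propositions without this step. In the statements, $\psi_0=\Gamma'/\Gamma$ and $\psi_1=\psi_0'$ are the digamma and trigamma functions, and $H_j=\psi_0(j+1)-\psi_0(1)$ is the $j$-th harmonic number.

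\begin{proposition}\label{prop1}
For any $1\le m\le n$, the variance of the entropy~\eqref{eq:S} over the ensemble~\eqref{eq:FG} is
\begin{equation}\label{eq:var}
\V[S]=\frac{m(2m+n-1)}{2m+2n-1}\psi_1(m+n)-\sum_{j=n}^{m+n-1}\psi_1(2j+1).
\end{equation}
The last sum equals $F(m+n)-F(n)$, where
\begin{equation}\label{eq:F}
F(z)=\left(z-\frac12\right)\psi_1(2z)+\frac18\psi_1(z)+\frac12\psi_0(2z).
\end{equation}
\end{proposition}

Written in terms of $F$, this is the formula conjectured in~\cite{HW21} and proved in~\cite{HW22}. For $m=n$ it becomes proposition~1 of~\cite{HW21},
\[
\V[S]=\left(\frac12-2n\right)\psi_1(4n)+\frac{56n^2-36n+5}{8(4n-1)}\psi_1(2n)+\frac{\psi_1(n)}{8}-\frac{\psi_0(4n)-\psi_0(2n)}{2}.
\]

To state the result on the capacity, we define
\begin{equation}\label{eq:beta}
\beta=\frac{(2m-1)(2n-1)}{2(2m+2n-1)}
\end{equation}
and
\begin{equation}\label{eq:delta}
\delta_0=\frac{\psi_1(a+1)}{2},\qquad
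\delta_j=\frac{H_{j+a}-H_a}{j}-\frac{H_{j+a-1}-H_a}{j+2a},\quad j\ge1.
\end{equation}

\begin{proposition}\label{prop2}
For any $1\le m\le n$, the mean of the capacity~\eqref{eq:C} over the ensemble~\eqref{eq:FG} is
\begin{equation}\label{eq:cap}
\E[C]=\beta\sum_{j=0}^{2m-1}\delta_j+\frac12\sum_{j=0}^{m-1}\delta_{2j}+\frac a2\left(H_{m+n-1}-H_a\right)-m+\frac12.
\end{equation}
For $a=0,1,2,3$, this equals
\begin{equation}\label{eq:cap03}
\E[C]=\beta\left(\frac{\pi^2}{4}-\psi_1(2n)\right)+\frac{\pi^2}{16}-\frac{\psi_1(n)}{8}+P_aH_{2n-1}-Q_a,
\end{equation}
with $P_a$ and $Q_a$ given in table~\ref{table1}.
\end{proposition}

\begin{table}[htbp]
\centering
\caption{The coefficients in~\eqref{eq:cap03}}\label{table1}
\medskip
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{ll}
\hline\hline
$a=0$ & $P_0=0,\qquad Q_0=n-\dfrac12$\\
$a=1$ & $P_1=0,\qquad Q_1=\dfrac{16n^3-36n^2+28n-9}{2(2n-1)(4n-3)}$\\
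$a=2$ & $P_2=\dfrac{1}{(n-1)(2n-3)},\qquad Q_2=\dfrac{32n^4-152n^3+268n^2-210n+75}{2(2n-3)(2n-1)(4n-5)}$\\
$a=3$ & $P_3=\dfrac{2(4n^2-14n+11)}{(n-2)(n-1)(2n-5)(2n-3)}$,\\
 & $Q_3=\dfrac{64n^7-720n^6+3408n^5-8736n^4+13176n^3-11967n^2+6258n-1470}{2(n-2)(n-1)(2n-5)(2n-3)(2n-1)(4n-7)}$\\[2ex]
\hline\hline
\end{tabular}
\end{table}

The four cases of~\eqref{eq:cap03} are proposition~2 of~\cite{HW21}, with their common terms collected. Formula~\eqref{eq:cap} is an alternative to the general expression in~\cite{HW23}.

The closest earlier method is that of Huang and Wei~\cite{HW25} for the Hilbert--Schmidt ensemble. They subtract a parameter derivative from a cumulant over the Laguerre ensemble, so that the Christoffel--Darboux formula factorizes the remainder. We use the same idea, and our equation~\eqref{eq:master} is a Jacobi analogue of their equation~(53). The fermionic Gaussian case is raised but not treated in~\cite{HW25}. One obstacle is that the Christoffel--Darboux denominator of~\eqref{eq:FG} is $x^2-y^2$, whereas the coefficients of the logarithms in $v$ are linear in $x$. We remove this obstacle by passing to the standard Jacobi ensemble, where the denominator is $x-y$. This step inverts, for means and variances, the known decomposition of a unitary ensemble with an even weight into even and odd parts~\cite{Forrester06,EL14}. The integration by parts that we use is of the kind familiar from Aomoto's proof of the Selberg integral~\cite{Aomoto87}.

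Section~\ref{sec:2.1} derives the three identities on which the proofs rest. Proposition~\ref{prop1} is proved in section~\ref{sec:2.2} and proposition~\ref{prop2} in section~\ref{sec:2.3}. The arithmetic for $a=0,1,2,3$ is recorded in appendix~\ref{app}.

\section{Computation of the two statistics}\label{sec:2}

We use the abbreviations
\[
\sigma=1-x^2,\qquad A=\frac12\ln\frac{1+x}{1-x},\qquad B=\frac12\ln\frac{1-x^2}{4}.
\]
The capacity is the sum of $\sigma A^2$ over the eigenvalues, and
\[
v=xA+B,\qquad v'=A,\qquad \sigma A'=1,\qquad \sigma B'=-x.
\]
Throughout, $f$ and $g$ are polynomials in $x$, $A$, and $B$. Their singularities are logarithmic, so the integrals below converge and may be differentiated in the parameters. Of the polygamma functions we need the value $\psi_1(1)=\pi^2/6$ and the relations
\begin{equation}\label{eq:psi}
\psi_0(z+1)=\psi_0(z)+\frac1z,\quad \psi_1(z+1)=\psi_1(z)-\frac1{z^2},\quad 4\psi_1(2z)=\psi_1(z)+\psi_1\!\left(z+\tfrac12\right).
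\end{equation}

\subsection{Identities involving the Jacobi ensemble}\label{sec:2.1}

For real $a>-1/2$ and $|s|<1/2$, consider the weight
\[
w(x)=\left(\frac{1-x}{2}\right)^{a-s}\left(\frac{1+x}{2}\right)^{a+s}=\mathrm{e}^{2sA+2aB},\qquad x\in(-1,1).
\]
The Jacobi unitary ensemble of size $k$ has the density $\rho=Z_k^{-1}\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^kw(x_i)$. Over this ensemble, let $\mu_k(f)$ be the mean of $\sum_if(x_i)$, and let $\kappa_k(f,g)$ be the covariance of $\sum_if(x_i)$ and $\sum_ig(x_i)$. We set $\mu_0=\kappa_0=0$ and always write
\[
L=k+a.
\]
The exponential form of the weight gives
\begin{equation}\label{eq:der}
\begin{aligned}
\mu_k(A)&=\tfrac12\partial_s\ln Z_k,&\qquad \kappa_k(A,f)&=\tfrac12\partial_s\mu_k(f),\\
\mu_k(B)&=\tfrac12\partial_a\ln Z_k,&\qquad \kappa_k(B,f)&=\tfrac12\partial_a\mu_k(f).
\end{aligned}
\end{equation}

We take the following classical facts from~\cite{Forrester10,Szego}. The normalization is
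\begin{equation}\label{eq:Z}
Z_k=2^{k^2}\prod_{j=1}^k\frac{j!\,\Gamma(j+a-s)\Gamma(j+a+s)}{\Gamma(j+k+2a)}.
\end{equation}
Let $\phi_j$ be $\sqrt w$ times the orthonormal Jacobi polynomial of degree $j$. These functions form an orthonormal basis of $L^2(-1,1)$, and we write $f_{i,j}=\int_{-1}^1f\phi_i\phi_j\dd x$. Multiplication by $x$ is tridiagonal in this basis, and its $(k-1,k)$ entry $b_k$ satisfies
\begin{equation}\label{eq:b}
b_k^2=\frac{k(k+2a)}{4L^2-1}\left(1-\frac{s^2}{L^2}\right),\qquad k\ge1.
\end{equation}
When $s=0$, the function $\phi_k$ has the parity of $k$, and
\begin{equation}\label{eq:rec}
x\phi_k=b_{k+1}\phi_{k+1}+b_k\phi_{k-1},\qquad b_0=0.
\end{equation}
For every $s$, the ensemble is determinantal with the Christoffel--Darboux kernel
\begin{equation}\label{eq:K}
K(x,y)=\sum_{j<k}\phi_j(x)\phi_j(y)=b_k\frac{\phi_k(x)\phi_{k-1}(y)-\phi_{k-1}(x)\phi_k(y)}{x-y}.
\end{equation}
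With $\Delta f=f(x)-f(y)$, one therefore has
\begin{equation}\label{eq:mk}
\mu_k(f)=\sum_{i<k}f_{i,i},\qquad
\kappa_k(f,g)=\frac12\iint\Delta f\,\Delta g\,K^2(x,y)\dd x\dd y=\sum_{i<k\le j}f_{i,j}g_{i,j},
\end{equation}
where the last form follows from Parseval's identity.

The first identity connects the two ensembles. If $f$ is even, $s=0$, and $a=n-m$, then the mean and variance over~\eqref{eq:FG} are
\begin{equation}\label{eq:alt}
\E\Big[\sum_{i=1}^mf(x_i)\Big]=\sum_{k=1}^{2m-1}(-1)^{k-1}\mu_k(f),\qquad
\V\Big[\sum_{i=1}^mf(x_i)\Big]=\sum_{k=1}^{2m-1}(-1)^{k-1}\kappa_k(f,f).
\end{equation}
To see this, note that the functions $\sqrt2\,\phi_{2j}$ form an orthonormal basis of $L^2(0,1)$, and that~\eqref{eq:FG} is proportional to the squared determinant of the first $m$ of them. As in~\eqref{eq:mk}, the left sides of~\eqref{eq:alt} are thus $\sum_{i<m}f_{2i,2i}$ and $\sum_{i<m\le j}f_{2i,2j}^2$. On the right side, $f_{i,i}$ has the coefficient $\sum_{i<k<2m}(-1)^{k-1}$. This is $1$ if $i$ is even and less than $2m$, and is $0$ otherwise. In the variance, $f_{i,j}$ vanishes unless $j-i$ is even. For such a pair, $f_{i,j}^2$ has the coefficient just computed if $j\ge2m$, and the coefficient $\sum_{i<k\le j}(-1)^{k-1}=0$ if $j<2m$. This proves~\eqref{eq:alt}.

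The second identity is
\begin{equation}\label{eq:ibp}
\mu_k(\sigma f')=2L\,\kappa_k(x,f)=2L\,b_kf_{k-1,k},\qquad\text{together with}\qquad \mu_k(x)=\frac{ks}{L}.
\end{equation}
Indeed, $(\sigma w)'=2(s-(a+1)x)w$ and $\Delta\sigma/(x-y)=-(x+y)$, so that
\[
\sum_i\partial_{x_i}\big(\sigma(x_i)\rho\big)=2\Big(ks-L\sum_ix_i\Big)\rho.
\]
Integrating this relation gives $\mu_k(x)$. Integrating it by parts against $\sum_if(x_i)$ gives the first equality in~\eqref{eq:ibp}. There are no boundary terms, because $\sigma w$ vanishes to a positive power at $\pm1$. The second equality is the last form in~\eqref{eq:mk}.

The third identity is
\begin{equation}\label{eq:cd}
\begin{aligned}
2\kappa_k(xf,xg)={}&\kappa_k(x^2f,g)+\kappa_k(f,x^2g)\\
&+b_k^2\left(f_{k,k}\,g_{k-1,k-1}+f_{k-1,k-1}\,g_{k,k}-2f_{k-1,k}\,g_{k-1,k}\right).
\end{aligned}
\end{equation}
It is obtained by integrating the algebraic relation
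\[
2\Delta(xf)\Delta(xg)-\Delta(x^2f)\Delta g-\Delta f\,\Delta(x^2g)=(x-y)^2\big(f(x)g(y)+f(y)g(x)\big)
\]
against $K^2/2$. The factor $(x-y)^2$ cancels the denominator coming from~\eqref{eq:K}, and the double integral factorizes.

\subsection{Computation of the entropy variance}\label{sec:2.2}

By~\eqref{eq:alt}, it is enough to find $\kappa_k(v,v)$ at $s=0$. Taking $f=A$ in~\eqref{eq:ibp} gives
\begin{equation}\label{eq:Aoff}
b_kA_{k-1,k}=\frac{k}{2L}.
\end{equation}
At $s=0$ the diagonal entries of the odd function $A$ vanish, so~\eqref{eq:cd} with $f=g=A$ reads
\[
\kappa_k(xA,xA)=\kappa_k(A,A)-\kappa_k(A,\sigma A)-\frac{k^2}{4L^2}.
\]
We substitute $xA=v-B$ and apply~\eqref{eq:der} to obtain, at $s=0$,
\begin{equation}\label{eq:master}
\kappa_k(v,v)=\frac14\left(\partial_s^2-\partial_a^2\right)\ln Z_k+\partial_a\mu_k(v)-\left(\frac12\partial_s\mu_k(\sigma A)+\frac{k^2}{4L^2}\right).
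\end{equation}
We evaluate the three terms in turn.

Only the denominator of~\eqref{eq:Z} contributes to the first term, which is
\begin{equation}\label{eq:term1}
\frac14\left(\partial_s^2-\partial_a^2\right)\ln Z_k=\sum_{j=k+1}^{2k}\psi_1(j+2a).
\end{equation}

For the second term, let $s=0$. The recurrence~\eqref{eq:rec} gives $(xA)_{j,j}=b_{j+1}A_{j,j+1}+b_jA_{j-1,j}$. Hence, by~\eqref{eq:Aoff},
\begin{equation}\label{eq:G}
\mu_k(xA)=\frac{G_k+G_{k-1}}{2},\qquad G_k=\sum_{j=1}^k\frac{j}{j+a}.
\end{equation}
Also, $\mu_k(B)=\sum_{j=1}^k\big(\psi_0(j+a)-\psi_0(j+k+2a)\big)$ by~\eqref{eq:der} and~\eqref{eq:Z}. Since
\[
\psi_0(j+a)+\frac{j}{j+a}=j\psi_0(j+a+1)-(j-1)\psi_0(j+a),
\]
the two means add up to
\begin{equation}\label{eq:term2}
\mu_k(v)=\frac k2\big(\psi_0(L)+\psi_0(L+1)\big)-\sum_{j=k+1}^{2k}\psi_0(j+2a).
\end{equation}

For the third term, we keep $s$ arbitrary. Applying~\eqref{eq:ibp} to $v$ and to $B$, and then~\eqref{eq:cd} with $f=A$ and $g=1$, we find
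\begin{align*}
\mu_k(\sigma A)&=2L\,\kappa_k(x,xA)-\mu_k(x)\\
&=L\,\kappa_k(A,x^2)+Lb_k^2\left(A_{k,k}+A_{k-1,k-1}\right)-\frac{ks}{L}.
\end{align*}
The case $f=x$ of~\eqref{eq:ibp} is $\mu_k(\sigma)=2Lb_k^2$. Thus~\eqref{eq:der} and~\eqref{eq:Z} give
\[
\kappa_k(A,x^2)=-L\,\partial_sb_k^2,\qquad
A_{k-1,k-1}=\mu_k(A)-\mu_{k-1}(A)=\frac{\psi_0(L+s)-\psi_0(L-s)}{2}.
\]
We now differentiate at $s=0$. By~\eqref{eq:b} and $1/L^2=\psi_1(L)-\psi_1(L+1)$,
\begin{align}
\frac12\partial_s\mu_k(\sigma A)+\frac{k^2}{4L^2}
&=b_k^2+\frac{Lb_k^2}{2}\big(\psi_1(L)+\psi_1(L+1)\big)-\frac{k(k+2a)}{4L^2}\nonumber\\
&=\frac{k(k+2a)}{4}\left(\frac{\psi_1(L)}{2L-1}+\frac{\psi_1(L+1)}{2L+1}\right).\label{eq:term3}
\end{align}

Inserting~\eqref{eq:term1}, the $a$-derivative of~\eqref{eq:term2}, and~\eqref{eq:term3} into~\eqref{eq:master} yields
\begin{equation}\label{eq:JUE}
\kappa_k(v,v)=\frac{k(3k+2a-2)}{4(2L-1)}\psi_1(L)+\frac{k(3k+2a+2)}{4(2L+1)}\psi_1(L+1)-\sum_{j=k+1}^{2k}\psi_1(j+2a).
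\end{equation}
This expression equals $U_k+U_{k+1}$, where
\[
U_k=\frac{k(3k+2a-2)}{4(2k+2a-1)}\psi_1(k+a)-\frac14\sum_{j=k+1}^{2k}\psi_1\!\left(a+\frac j2\right).
\]
Indeed, the first term of $U_{k+1}$ and its summand $j=2k+2$ combine into the middle term of~\eqref{eq:JUE}. The other summands of $U_k$ and $U_{k+1}$ pair up by the duplication formula in~\eqref{eq:psi}. Since $U_1=0$, the alternating sum~\eqref{eq:alt} telescopes to
\[
\V[S]=U_{2m}.
\]
Pairing consecutive summands of $U_{2m}$ by the duplication formula gives~\eqref{eq:var}. Finally, the first two relations in~\eqref{eq:psi} show that $F(z+1)-F(z)=\psi_1(2z+1)$. Proposition~\ref{prop1} is proved.

\subsection{Computation of the average capacity}\label{sec:2.3}

In this section $s=0$ and $a=n-m$. We define
\[
d_k=(A^2)_{k,k},\qquad e_k=b_kb_{k+1}(A^2)_{k-1,k+1},\qquad y_k=b_k(xA^2)_{k-1,k},
\]
with $e_k=y_k=G_k=0$ for $k\le0$. Letting $x$ act on either $\phi_{k-1}$ or $\phi_k$ through~\eqref{eq:rec} gives
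\begin{equation}\label{eq:y}
y_k=b_k^2d_k+e_{k-1}=b_k^2d_{k-1}+e_k,\qquad k\ge1.
\end{equation}
The identity~\eqref{eq:ibp} with $f=xA^2$, combined with~\eqref{eq:G}, gives
\begin{equation}\label{eq:muC}
\mu_k(\sigma A^2)=2Ly_k-G_k-G_{k-1},\qquad k\ge0.
\end{equation}

These two relations determine $e_k$ and the increments of $d_k$. When $k$ increases by one, the left side of~\eqref{eq:muC} increases by $(\sigma A^2)_{k,k}=d_k-y_k-y_{k+1}$. Therefore, for $k\ge0$,
\begin{align*}
G_{k+1}-G_{k-1}&=(2L+3)y_{k+1}-(2L-1)y_k-d_k\\
&=(2L+3)e_{k+1}-(2L-1)e_{k-1},
\end{align*}
where we have used~\eqref{eq:y} and $(2L+3)b_{k+1}^2-(2L-1)b_k^2=1$. Induction in steps of two gives
\begin{equation}\label{eq:e}
e_k=\frac{G_k}{2L+1}.
\end{equation}
Since $G_k=k-a(H_L-H_a)$, the second equality in~\eqref{eq:y} now shows that, for $k\ge1$,
\[
d_k-d_{k-1}=\frac{(2L-1)G_k-(2L+1)G_{k-1}}{k(k+2a)}=\frac{k/L+2a(H_L-H_a)}{k(k+2a)}=\delta_k.
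\]
The initial value is $d_0=\frac14\partial_s^2\ln Z_1=\delta_0$, so that $d_k=\delta_0+\dots+\delta_k$.

To take the alternating sum, put $\beta_k=k(k+2a)/(4k+4a+2)$. Then
\[
\left(L-\tfrac12\right)b_k^2=\beta_k,\qquad\left(L+\tfrac12\right)b_k^2=\beta_{k-1}+\tfrac12.
\]
In~\eqref{eq:muC}, we write $2Ly_k=(L-\frac12)y_k+(L+\frac12)y_k$ and insert the first and the second form in~\eqref{eq:y}, respectively. By~\eqref{eq:e}, the result for $k\ge1$ is
\[
\mu_k(\sigma A^2)=W_k+W_{k-1}+\frac{d_{k-1}}{2},\qquad W_k=\beta_kd_k-\frac{G_k}{2}.
\]
Since $W_0=0$, the alternating sum~\eqref{eq:alt} is
\[
\E[C]=W_{2m-1}+\frac12\left(d_0-d_1+\dots+d_{2m-2}\right).
\]
This is~\eqref{eq:cap}, because $\beta_{2m-1}=\beta$ and the bracket equals $\delta_0+\delta_2+\dots+\delta_{2m-2}$.

For $a=0$ we have $\delta_0=\pi^2/12$ and $\delta_j=1/j^2$, and~\eqref{eq:cap03} follows at once. For $a=1,2,3$ the sums in~\eqref{eq:cap} telescope to~\eqref{eq:cap03}, as written out in appendix~\ref{app}. Proposition~\ref{prop2} is proved.

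\section{Conclusion}

The entropy variance and the mean capacity over the ensemble~\eqref{eq:FG} are alternating sums over standard Jacobi ensembles. There, the variance reduces to parameter derivatives of the normalization and of two mean values, and the capacity reduces to a first-order recurrence. This recovers both propositions of~\cite{HW21}, and the variance formula for unequal dimensions requires no additional work. The mean of $\sum_iv^2(x_i)$, whose sums have to be cancelled against those of a two-point integral in~\cite{HW21,HW22}, is never computed.

\appendix

\section{Evaluation of the sums for $a=1,2,3$}\label{app}

For $j\ge1$, let $T(j)=\frac14\psi_1(a+j/2)+t_a(j)$, where
\begin{align*}
t_1(j)&=\frac{H_j}{j},\qquad\qquad t_2(j)=\frac{H_{j+1}-1}{j}+\frac{H_{j+2}}{j+2},\\
t_3(j)&=\frac{H_{j+2}-3/2}{j}+\frac{H_{j+2}}{j+2}+\frac{H_{j+2}-1}{j+4}+\frac{1}{(j+4)^2}.
\end{align*}
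In each case $T(j)-T(j+2)=\delta_j$, since $H_{i+1}=H_i+1/(i+1)$ and~\eqref{eq:psi} reduce both sides to
\[
\frac{H_{j+a-1}-H_{a-1}}{j}-\frac{1}{a(j+a)}-\frac{H_{j+a-1}-H_a}{j+2a}.
\]
For $a=1,2,3$, the values of $t_a(1)$ are $1$, $10/9$, $259/225$, and those of $t_a(2)$ are $3/4$, $15/16$, $49/48$. They give $T(1)=\delta_0+T(2)=\pi^2/8$. Hence
\[
\sum_{j=0}^{m-1}\delta_{2j}=\frac{\pi^2}{8}-T(2m),\qquad\sum_{j=0}^{m-1}\delta_{2j+1}=\frac{\pi^2}{8}-T(2m+1).
\]
We insert these sums into~\eqref{eq:cap}. By the duplication formula, the multiples of $\pi^2$ and the trigamma terms are those in~\eqref{eq:cap03}. The remaining terms are
\[
R_a=-\left(\beta+\frac12\right)t_a(2m)-\beta\,t_a(2m+1)+\frac a2\left(H_{m+n-1}-H_a\right)-m+\frac12.
\]
Put $m=n-a$ and $r_i=1/(2n-i)$, and express each harmonic number that depends on $n$ as $H_{2n-1-l}=H_{2n-1}-r_1-\dots-r_l$. Partial fractions then give
\begin{align*}
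2(4n-3)R_1={}&-\left(8n^2-14n+7\right)+2r_1,\\
2(4n-5)R_2={}&4(r_2+r_3)H_{2n-1}-\left(8n^2-22n+17\right)+10r_1-6r_3,\\
2(4n-7)R_3={}&8(r_2+r_3+r_4+r_5)H_{2n-1}-\left(8n^2-30n+31\right)\\
&+\tfrac23\left(34r_1+13r_2-9r_3-22r_4-25r_5\right).
\end{align*}
Over common denominators, these read $R_a=P_aH_{2n-1}-Q_a$ with the entries of table~\ref{table1}.

\end{document}
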